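# Exact Tracking Limits in Stochastic Stackelberg Games with Uncoupled Algorithmic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who steers learning agents can move a little in every round, or hold still for an epoch and then move a lot. We ask whether, at equal average speed, the agents gain anything from the pauses. They do, because each agent sees only its own gradient. Without pauses, the decision-maker can make competition look like independent noise to every agent. As a result, plain stochastic gradient play is minimax optimal among all uncoupled algorithms, **including the leading constant**, at every drift-to-noise ratio. Three agents with actions of logarithmic dimension suffice, and two suffice up to a constant factor. For quadratic games of this size with exact gradients, condition number $\kappa$ and drift $\Delta$, the optimal tracking error is $\Theta(\kappa^2\Delta)$. Pooling all gradients lowers it only to $\widetilde\Theta(\kappa\Delta)$. Epochs of logarithmic length lower it to $O(\Delta\log\kappa)$ with no pooling at all.

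## 1. Introduction

Platforms and regulators revise prices and rules while the affected agents are still learning to play. Frankel et al. (2025) model this as a Stackelberg game in which each action of a decision-maker induces a strongly monotone game among the agents. They bound the root-mean-square tracking error of stochastic gradient play by a constant multiple of
$$\kappa^2\Delta+(\Delta\sigma^2/\mu^2)^{1/3}.$$
Here $\Delta$ is the equilibrium drift per round, $\sigma$ the gradient noise, $\mu$ the monotonicity constant and $\kappa$ the condition number.

Their decision-maker holds each action for an *epoch* of $\tau$ rounds. In a contraction analysis, however, an epoch is only a way of going slowly. If the agents contract by $\rho$ per round and the equilibrium jumps by $\tau\Delta$ per epoch, the error bound is $\tau\Delta/(1-\rho^\tau)$, which is smallest at $\tau=1$. This suggests a question.

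> *At the same average speed, do the agents need the decision-maker to hold still?*

One might expect that better algorithms could remove the factor $\kappa^2$ unaided. Optimistic methods solve a fixed game in $\widetilde O(\kappa)$ rounds, and in low dimension cutting-plane methods barely depend on $\kappa$. We show that no such improvement is available to *uncoupled* agents, who each observe only their own gradient.

**Contributions.** We determine what uncoupled agents can achieve without epochs, and then compare two ways of helping them.

*Characterizing the Tracking Limit.* In Section 3 we identify the minimax error at $\tau=1$ as the root of a scalar equation, and show that constant-step gradient play attains it. The lower bound covers randomized algorithms with unlimited memory. It needs only logarithmic dimension, because it hides the equilibrium from each agent separately and not from the group. To our knowledge, neither the exact value nor a low-dimensional lower bound of order $\kappa^2\Delta$ was known.

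*Controlling the Limit Through Epochs.* In Section 4 we show that pooling gradients saves one factor of $\kappa$ and no more, up to logarithms. Epochs of two rounds save the same factor without pooling. In noiseless quadratic games, logarithmic epochs save both factors. The algorithms here adapt classical methods, and the separations come from our lower bounds.

Related work is in Appendix A, and all proofs are in Appendices B–E.

## 2. Preliminaries

Norms are Euclidean or operator norms. The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ refer to positive absolute constants.

### 2.1. Stackelberg Game Abstraction

**Induced Agent Game.** Agent $i\in[n]$ chooses $x_i\in\mathbb R^{m_i}$, and $m=\sum_i m_i$. A game with costs $f_1,\dots,f_n$ is described by its individual gradients $\omega=(\nabla_1f_1,\dots,\nabla_nf_n)$. We require
$$\langle\omega(x)-\omega(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad\|\omega(x)-\omega(x')\|\le L\|x-x'\|,$$
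and assume $\kappa:=L/\mu\ge2$. The Nash equilibrium is the unique zero of $\omega$. The game is *quadratic* if $\omega(x)=J(x-\theta)$ for a matrix $J$ with symmetric diagonal blocks.

**Decision-Maker's Protocol.** Fix $\Delta>0$, $\sigma\ge0$ and an epoch length $\tau$. The initial game is $\omega_{-1}(x)=\mu x$, with equilibrium $x^\star_{-1}=0$. Round $t=0,1,\dots$ proceeds as follows.

1. The agents play $x_t$.
2. If $\tau$ divides $t$, the decision-maker sees the whole history and chooses a game $\omega_t$ whose equilibrium satisfies $\|x_t^\star-x_{t-1}^\star\|\le\tau\Delta$. Otherwise $\omega_t=\omega_{t-1}$.
3. The feedback is $\widehat\omega_t=\omega_t(x_t)+\text{noise}$. The noise has conditional mean zero and conditional second moment at most $\sigma^2$.

The permitted average speed is thus $\Delta$ for every $\tau$. The order of moves follows Algorithm 1 of Frankel et al., where the agents' current action is observed before the next game is deployed. As in their tracking bound, drift restricts the equilibrium only.

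### 2.2. Uncoupled Algorithmic Agents

**Definition 2.1.** An algorithm is *uncoupled* if agent $i$'s action depends only on a shared random seed and on the $i$-th blocks of the past feedback. It is *pooled* if actions may depend on the seed and all past feedback.

In both cases the agents know $\mu,L,\Delta,\sigma,\tau$ and the dimensions. Gradient, momentum, optimistic and extragradient play are all uncoupled. The minimax tracking errors are
$$\mathcal R^{\rm unc}_\tau,\ \mathcal R^{\rm pool}_\tau:=\inf_{\text{algorithm}}\ \sup_t\ \sup_{\text{decision-maker, noise}}\big(\mathbb E\|x_t-x_t^\star\|^2\big)^{1/2}.$$
Both are at least $\tau\Delta$, since the equilibrium may jump directly away from $x_t$. Our lower bounds at $\tau=1$ hold at every sufficiently late round, so they are not transient effects.

### 2.3. Challenges in Bounding the Tracking Error

Classical oracle lower bounds reveal one new coordinate per query. Hiding an equilibrium that way for $\kappa^2$ rounds takes dimension of order $\kappa^2$.

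Challenge 1: *Can a small game hide its equilibrium from every agent, although the joint feedback reveals it?*

Strong monotonicity constrains only the sum $\sum_i\langle\nabla_if_i(x),x_i-x_i^\star\rangle$. Large perturbations are therefore allowed if they cancel in this sum. The difficulty is to make them cancel while the law of each one reveals nothing, whatever the agents play.

Challenge 2: *Can pauses make up for the information that the agents do not share?*

## 3. Characterizing the Tracking Limit

Throughout this section $\tau=1$.

### 3.1. Bounding the Error of Gradient Play

For $r>0$ define
$$p(r)=\frac{\mu^2r^2}{L^2r^2+\sigma^2},\qquad\Phi(r)=r\sqrt{1-p(r)}.$$
Since $p$ is positive and nondecreasing, there is a unique $r_\star$ with
$$r_\star=\Phi(r_\star)+\Delta.\tag{1}$$
From $p/2\le1-\sqrt{1-p}\le p$ we get $\Delta\le r_\star p(r_\star)\le2\Delta$, and hence
$$\max\Big\{\kappa^2\Delta,\Big(\frac{\Delta\sigma^2}{\mu^2}\Big)^{1/3}\Big\}\le r_\star\le2\kappa^2\Delta+\Big(\frac{2\Delta\sigma^2}{\mu^2}\Big)^{1/3}.$$
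The usual one-step estimate, with no constants discarded, gives the upper bound.

**Proposition 3.1.** *Stochastic gradient play $x_{t+1}=x_t-\gamma_\star\widehat\omega_t$, with $x_0=0$ and $\gamma_\star=p(r_\star)/\mu$, satisfies $\mathbb E\|x_t-x_t^\star\|^2\le r_\star^2$ for all $t$.*

### 3.2. Bounding the Error of Every Uncoupled Algorithm

Our main result is that this estimate is exact.

**Theorem 3.2** (Three Agents). *Let $0<\epsilon<1/45$. Suppose that three of the agents have action dimension at least $2\epsilon^{-2}\log\big(7r_\star/(\epsilon^2\Delta)\big)$. Then*
$$(1-45\epsilon)\,r_\star\le\mathcal R_1^{\rm unc}\le r_\star .$$
*The lower bound uses only quadratic games.*

The proof uses the fact that three centered Gaussian variables can be coupled to sum to zero whenever their standard deviations form a triangle. This lets the decision-maker give each agent isotropic Gaussian noise that is in fact an exact gradient of a strongly monotone game. Each agent then faces a linear filtering problem whose Kalman filter is gradient play. Meanwhile the equilibrium runs away from the filter's estimate.

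Two centered Gaussians cancel only if their variances are equal, and matching the variances would normally leak the equilibrium. A different construction avoids the leak, at the cost of a constant.

**Theorem 3.3** (Two Agents). *If two of the agents have action dimension at least $C\log\kappa$, then $\mathcal R_1^{\rm unc}\gtrsim\kappa^2\Delta$. The lower bound uses exact gradients and quadratic zero-sum games between these two agents.*

## 4. Controlling the Tracking Limit

### 4.1. Pooled Agents

We first let the agents share everything they see, while the decision-maker still moves in every round.

**Theorem 4.1.** *If $\sigma=0$, then $\mathcal R_1^{\rm pool}\lesssim m\kappa\log(\kappa)\,\Delta$. If $n\ge2$ and some agent has action dimension at least $3\log\kappa$, then $\mathcal R_1^{\rm pool}\gtrsim\kappa\Delta$, already for quadratic games.*

In logarithmic dimension, one factor of $\kappa$ is therefore the price of being uncoupled. The other remains under unlimited communication.

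### 4.2. Epoch-Based Decision-Maker

We now keep the agents uncoupled and let the decision-maker pause.

**Proposition 4.2.** *For every $\sigma\ge0$ and in every dimension, $\mathcal R_2^{\rm unc}\lesssim\kappa\Delta+(\Delta\sigma^2/\mu^2)^{1/3}$.*

**Proposition 4.3.** *If $\sigma=0$, the games are quadratic and $\tau\ge2m$, then $\mathcal R_\tau^{\rm unc}=\tau\Delta$.*

Together these results answer the question of Section 1.

**Corollary 4.4.** *Consider quadratic games with exact gradients and two or three agents, each of dimension $\lceil C\log\kappa\rceil$. At average speed $\Delta$, the minimax errors are as follows.*

| Agents | Epoch length | Tracking error |
|---|---|---|
| uncoupled | $1$ | $\Theta(\kappa^2\Delta)$ |
| pooled | $1$ | $\Omega(\kappa\Delta)$ and $O(\kappa\Delta\log^2\kappa)$ |
| uncoupled | $2$ | $O(\kappa\Delta)$ |
| uncoupled | $2m$ | $2m\Delta=\Theta(\Delta\log\kappa)$ |

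To match the last row, a decision-maker who never pauses must slow down by a factor of order $\kappa^2/\log\kappa$, whichever uncoupled algorithm the agents use.

## 5. Analytical Vignettes

**The Two Regimes.** If $\sigma=0$, then $\gamma_\star=\mu/L^2$ and $r_\star=\Delta/(1-\sqrt{1-\kappa^{-2}})$, so $r_\star^2\sim4\kappa^4\Delta^2$ for large $\kappa$. As $\Delta/\sigma\to0$, we have $r_\star^2\sim2^{2/3}(\Delta\sigma^2/\mu^2)^{2/3}$. The corresponding constants in the upper bounds of Frankel et al. are $96$ and $12\cdot6^{1/3}$. Both regimes have the same cause: the agents filter against noise of variance $\sigma^2+(L^2-\mu^2)r_\star^2$, and the regime records which term dominates.

**Optimistic Agents.** Suppose an uncoupled algorithm with exact gradients contracts by $\rho$ in every round, whatever games came before. Its error is then at most $\Delta/(1-\rho)$, so Theorem 3.3 forces $1-\rho\lesssim\kappa^{-2}$. The faster rate of optimistic play in a fixed zero-sum game therefore cannot be substituted into a contraction-based tracking bound.

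## 6. Discussion

Against a decision-maker who never pauses, gradient play is the best that uncoupled agents can do. Epochs help by letting them query one game more than once, and in small quadratic games this is worth more than full communication.

The results have three limits. First, the hard decision-maker reacts to the agents and changes the Jacobian in every round, so milder decision-makers may be easier to track. Second, Proposition 4.3 needs exact gradients and quadratic games, although Proposition 4.2 needs neither. Third, we have not determined the exact constant for two agents, the rate in bounded dimension, or the rate for $2\le\tau<2m$.

## Organization of Appendix

Appendix A discusses related work, and Appendix B contains tools common to the lower bounds. Appendices C and D prove the results of Section 3. Appendix E proves those of Section 4.

## A. Extended Related Work

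**Time-Varying Optimization and Games.** The closest upper bound is that of Frankel et al. (2025), which builds on Cutler et al. (2023). See also Duvocelle et al. (2023) and Hadiji et al. (2024). The closest lower bound is by Madden et al. (2021). They find the exact error of online gradient descent and prove an $\Omega(\sqrt\kappa\Delta)$ bound for span methods in infinite dimension. They attain that bound by querying a stale objective repeatedly, which is a single-agent counterpart of an epoch.

Statistical lower bounds under drift appear in Besbes et al. (2015) and Khodadadian (2026). Sahu et al. (2026) show that momentum can hurt under drift. Feng et al. (2023) separate extragradient from optimistic play in periodic bilinear games. The last two works concern particular methods, whereas Theorems 3.2 and 3.3 cover all uncoupled ones.

**Uncoupled Learning.** Hart and Mas-Colell (2003), Hart and Mansour (2010) and Babichenko (2012) prove limits on uncoupled learning in fixed general games. Our information model is the gradient version of what this literature calls *completely* uncoupled. For a fixed strongly monotone game, the dimension-free complexity is linear in $\kappa$ (see Azizian et al., 2020), and uncoupled methods attain it.

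**Borrowed Tools.** Coupling prescribed marginals to have a constant sum is called joint mixability, and the Gaussian case is known (see Wang and Wang, 2016). Repeatedly rescaling a Gaussian estimation error is the device of Schalkwijk and Kailath (1966). Appendix E uses accuracy certificates (Nemirovski et al., 2010), stochastic extragradient (Korpelevich, 1976; Juditsky et al., 2011), and extrapolation from a node's own trajectory (Sundaram and Hadjicostis, 2007).

## B. Technical Lemmas

The following lemma fits a game to one prescribed gradient value.

**Lemma B.1.** *Let $e$ and $g$ be vectors with two or three blocks, indexed cyclically, with every $e_i\ne0$. Split $g_i=g_i^\parallel+g_i^\perp$ into parts parallel and orthogonal to $e_i$, and set*
$$a=\frac{\langle g,e\rangle}{\|e\|^2},\qquad A=\max_i\frac{\|g_i^\perp\|}{\|e_{i+1}\|},\qquad B=\min_{s\in\mathbb R}\frac{\|g^\parallel-se\|}{\|e\|}.$$
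*There is a skew-symmetric $S$ with zero diagonal blocks such that $J=aI+S$ satisfies $Je=g$ and*
$$\|J\|\le\sqrt{a^2+(A+B)^2}\le A+\|g\|/\|e\|.$$

*Proof.* Regard each block as a vector of the whole space, and put $q=g^\parallel-ae$. Then $q\perp e$ and $\|q\|=B\|e\|$. Define
$$S_1=\sum_i\frac{g_i^\perp e_{i+1}^\top-e_{i+1}(g_i^\perp)^\top}{\|e_{i+1}\|^2},\qquad S_2=\frac{qe^\top-eq^\top}{\|e\|^2}.$$
The vectors $e_i$ and $g_j^\perp$ are all mutually orthogonal. Hence $S_1e=g^\perp$ and $\|S_1\|=A$. Also $S_2e=q$ and $\|S_2\|=B$. The diagonal blocks of $S_1$ vanish by construction, and those of $S_2$ vanish because $q_i$ is parallel to $e_i$.

Take $S=S_1+S_2$. Skew-symmetry gives $\|J\|^2=a^2+\|S\|^2$, which yields the first bound. The second follows from $a^2+B^2=\|g^\parallel\|^2/\|e\|^2$. ∎

The map $J(x-\theta)$ is the vector of individual gradients of the costs
$$f_i(x)=\tfrac a2\|x_i-\theta_i\|^2+\sum_{j\ne i}(x_i-\theta_i)^\top S_{ij}(x_j-\theta_j).$$
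This game is admissible when $a\ge\mu$ and $\|J\|\le L$. With two agents it becomes zero-sum after subtracting from each cost the opponent's quadratic term, which leaves $\omega$ unchanged.

**Conventions for the lower bounds.** Each proof describes an *ideal process*. In every round it prescribes an equilibrium $\theta_t$ and a gradient value at $x_t$, whether or not an admissible game fits them. The proof then defines when a round is *good*. This is decided before the round's noise is drawn, and in a good round an admissible game does fit.

The actual decision-maker follows the ideal process until the first bad round, and thereafter keeps its previous game. The two processes agree as long as all rounds are good.

Unused coordinates and agents receive the noiseless feedback $\mu x$, which tells them nothing. Keeping the initial game for a while before starting moves the lower bound to any later round.

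## C. Proofs for Three Agents

### C.1. Proof of Proposition 3.1

We have $\|x_0-x_0^\star\|\le\Delta\le r_\star$. Suppose $\mathbb E\|x_t-x_t^\star\|^2\le r_\star^2$. Expanding the square and using $1-2\gamma_\star\mu+\gamma_\star^2L^2\ge0$ gives
$$\mathbb E\|x_{t+1}-x_t^\star\|^2\le(1-2\gamma_\star\mu+\gamma_\star^2L^2)r_\star^2+\gamma_\star^2\sigma^2=\Phi(r_\star)^2.$$
Minkowski's inequality and (1) complete the induction. ∎

### C.2. Proof of Theorem 3.2

The upper bound is Proposition 3.1. For the lower bound, fix an uncoupled algorithm. We use $d$ coordinates of each of the three agents, where $d\ge2\epsilon^{-2}\log(7r_\star/(\epsilon^2\Delta))$.

**Step 1: A scalar recursion.** Set
$$\lambda=1-6\epsilon,\quad\tilde\mu=\mu/\lambda,\quad\tilde L=\lambda L,\quad\beta=(\tilde L^2-\tilde\mu^2)^{1/2}.$$
Then $\lambda^4>1/2$, and $\tilde L>\tilde\mu$ because $\kappa\ge2$. Define $\tilde p$ and $\tilde\Phi$ as in Section 3.1 with parameters $(\tilde\mu,\tilde L,\sigma)$, and let
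$$r_0=\lambda\Delta,\qquad r_{t+1}=\tilde\Phi(r_t)+\lambda\Delta .$$

Write $h(v)=1-\sqrt{1-v}$. For $0<v\le1/2$,
$$\frac{vh'(v)}{h(v)}=\frac{1+\sqrt{1-v}}{2\sqrt{1-v}}\le\frac54 .$$
For $r\le r_\star$ we have $\tilde p(r)\le\lambda^{-4}p(r_\star)\le1/2$. Therefore
$$h(\tilde p(r))\le\lambda^{-5}h(p(r_\star))=\lambda^{-5}\Delta/r_\star.$$
So whenever $r_t\le\lambda^7r_\star$,
$$r_{t+1}-r_t=\lambda\Delta-r_th(\tilde p(r_t))\ge\lambda(1-\lambda)\Delta .$$
Let $K$ be the first index with $r_K>\lambda^7r_\star$. Then $K\le r_\star/(6\epsilon\Delta)$, and so
$$K+1\le r_\star/(3\epsilon\Delta).\tag{2}$$

**Step 2: The ideal process.** The decision-maker maintains a center $\hat\theta_t$ and an offset $z_t$, and sets $\theta_t=\hat\theta_t+z_t$. Initially $\hat\theta_0=0$ and $z_0\sim N(0,\frac{r_0^2}{3d}I)$.

In round $t$, dropping the time index, let $y_i=x_i-\hat\theta_i$. Let $\Pi_i$ be the projection onto the orthogonal complement of $y_i$, and put $b_i=\Pi_iz_i$. The decision-maker draws $\xi_1,\xi_2,\xi_3\in\mathbb R^d$ as follows.

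- Suppose the numbers $\|b_i\|$ are positive and satisfy the triangle inequalities. Choose unit vectors $v_i\in\mathbb R^2$ with $\sum_i\|b_i\|v_i=0$, and draw $G\sim N(0,I_2)$. Let $\xi_i$ be $\langle v_i,G\rangle b_i/\|b_i\|$ plus an independent standard Gaussian vector orthogonal to $b_i$. Then
$$\textstyle\sum_i\langle\xi_i,b_i\rangle=0.\tag{3}$$
- Otherwise, draw the $\xi_i$ as independent standard Gaussian vectors.

In both cases, **each $\xi_i$ has law $N(0,I_d)$ conditionally on the entire past.**

Put $s=\beta r_t/\sqrt{3d}$ and prescribe the gradient value
$$g_i=\tilde\mu(y_i-b_i)+s\Pi_i\xi_i .$$
The noise in block $i$ is $\Pi_i\zeta_i$, where $\zeta\sim N(0,\frac{\sigma^2}{3d}I_{3d})$ is fresh. Agent $i$ therefore observes
$$\tilde\mu y_i-\Pi_io_i,\qquad\text{where } o_i:=\tilde\mu z_i-s\xi_i-\zeta_i.\tag{4}$$
Finally, with $\gamma_t=\tilde p(r_t)/\tilde\mu$, update
$$\hat\theta_{t+1}=\hat\theta_t+\gamma_to_t,\qquad z_{t+1}=\frac{r_{t+1}}{\tilde\Phi(r_t)}(z_t-\gamma_to_t).$$
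With $\theta_{-1}=0$, these definitions give
$$\theta_t-\theta_{t-1}=(\lambda\Delta/r_t)\,z_t\qquad(t\ge0).\tag{5}$$

**Step 3: What one agent knows.** Let $\mathcal H_{i,t}$ be generated by the seed and $o_{i,0},\dots,o_{i,t-1}$. By (4), uncoupledness and induction, $x_{i,t}$, $\hat\theta_{i,t}$ and $\Pi_{i,t}$ are $\mathcal H_{i,t}$-measurable. We claim that
$$z_{i,t}\sim N\big(0,\tfrac{r_t^2}{3d}I_d\big),\quad\text{independently of }\mathcal H_{i,t}.\tag{6}$$

This holds at $t=0$. Suppose it holds at $t$. The pair $(\xi_{i,t},\zeta_{i,t})$ is independent of the past, so $(z_{i,t},o_{i,t})$ is jointly Gaussian and independent of $\mathcal H_{i,t}$. In each coordinate,
$$\operatorname{Var}(o)=\frac{\tilde L^2r_t^2+\sigma^2}{3d},\qquad\operatorname{Cov}(z,o)=\frac{\tilde\mu r_t^2}{3d}.$$
The ratio of the covariance to the variance is $\gamma_t$. Hence $z_{i,t}-\gamma_to_{i,t}$ is independent of $\mathcal H_{i,t+1}$ and has coordinate variance $\tilde\Phi(r_t)^2/(3d)$. This proves (6) at $t+1$. No independence between different agents is used, here or below.

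**Step 4: Good rounds.** Put $\varrho=r_t/\sqrt3$. Call round $t$ good if, for each $i$,
$$\big|\|z_i\|-\varrho\big|\le\epsilon\varrho,\qquad\|z_i-b_i\|\le\epsilon\varrho,$$
$$\|\xi_i\|\le(1+\epsilon)\sqrt d,\qquad|\langle\xi_i,b_i\rangle|\le\epsilon\sqrt d\,\|b_i\|.$$
For $Z\sim N(0,I_d)$, each of the events $\|Z\|>(1+\epsilon)\sqrt d$, $\|Z\|<(1-\epsilon)\sqrt d$ and $Z_1>\epsilon\sqrt d$ has probability at most $e^{-d\epsilon^2/2}$. The projection $I-\Pi_i$ has rank at most one, and it is independent of $z_i$ by (6). A round is therefore bad with probability at most $21e^{-d\epsilon^2/2}$. By (2) and the choice of $d$, all of rounds $0,\dots,K$ are good with probability at least $1-\epsilon$.

**Step 5: Good rounds are admissible.** In a good round, (5) bounds the drift by $\lambda(1+\epsilon)\Delta\le\Delta$. Also $(1-2\epsilon)\varrho\le\|b_i\|\le(1+\epsilon)\varrho$, so the triangle inequalities hold and (3) applies.

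Let $e=x-\theta=y-z$. Since $\Pi_ie_i=-b_i$,
$$\|e_i\|\ge\|b_i\|\ge(1-2\epsilon)\varrho.\tag{7}$$
Write $g=\tilde\mu e+w$, where $w_i=\tilde\mu(z_i-b_i)+s\Pi_i\xi_i$. Since $s\sqrt d=\beta\varrho$,
$$\|w_i\|\le\big(\epsilon\tilde\mu+(1+\epsilon)\beta\big)\varrho,\qquad\frac{|\langle w_i,e_i\rangle|}{\|e_i\|}\le\epsilon(\tilde\mu+\beta)\varrho .$$
By (3), the large terms cancel in the total, leaving
$$\langle w,e\rangle=\tilde\mu\sum_i\langle z_i-b_i,e_i\rangle.$$
Together with (7), these estimates bound the quantities in Lemma B.1:
$$|a-\tilde\mu|\le\frac{\epsilon\tilde\mu}{1-2\epsilon},\qquad A\le\frac{\epsilon\tilde\mu+(1+\epsilon)\beta}{1-2\epsilon},\qquad B\le\frac{\epsilon(\tilde\mu+\beta)}{1-2\epsilon}.$$
Thus $a\ge\lambda\tilde\mu=\mu$. Moreover, since $3\tilde\mu+4\beta\le5\tilde L$,
$$\|J\|\le\tilde L+|a-\tilde\mu|+(A+B-\beta)_+\le\tilde L+\frac{\epsilon(3\tilde\mu+4\beta)}{1-2\epsilon}\le(1+6\epsilon)\tilde L\le L.$$
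So $\omega_t(x)=J(x-\theta_t)$ is admissible and takes the value $g$ at $x_t$.

**Step 6: Conclusion.** If rounds $0,\dots,K$ are good, then (7) gives $\|x_K-x_K^\star\|\ge(1-2\epsilon)r_K$. Hence
$$\big(\mathbb E\|x_K-x_K^\star\|^2\big)^{1/2}\ge\sqrt{1-\epsilon}\,(1-2\epsilon)\lambda^7r_\star\ge(1-45\epsilon)r_\star.\qquad∎$$

## D. Proof for Two Agents

We prove Theorem 3.3. Set $\beta=L/12$. We may assume $\beta\ge400\mu$, since otherwise the trivial bound $\Delta$ suffices. Identify $2k$ coordinates of each agent with $\mathbb C^k$, equipped with the real inner product, where $k$ is even.

**Step 1: Noise whose variance hides the target.** Let $\Omega$ be the set of cube roots of unity, and fix $y\in\mathbb C$ with $|y|\le1/6$. The map $\alpha\mapsto2y+2\bar\alpha\bar y$ is a contraction of the disc $|\alpha|\le1/2$. Let $\alpha$ be its fixed point.

For $\phi\in\Omega$ we have $\phi^2=\bar\phi$. Hence the real quadratic form $Q(v)=|v|^2+\operatorname{Re}(\alpha v^2)$ satisfies
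$$Q(y-\phi)=1+|y|^2+\operatorname{Re}(\alpha y^2)+\operatorname{Re}\big((\bar\alpha-2\bar y-2\alpha y)\phi\big).$$
The last term vanishes, and the rest lies in $[1,25/24]$. Dividing $Q$ by this common value gives a $2\times2$ covariance matrix $\Sigma(y)$ with
$$\tfrac{12}{25}I\preceq\Sigma(y)\preceq\tfrac32I,\qquad(y-\phi)^\top\Sigma(y)(y-\phi)=1\ \text{ for all }\phi\in\Omega.\tag{8}$$

**Step 2: The ideal process.** Draw $\phi=(\phi_1,\phi_2)$ uniformly from $\Omega^{2k}$. Set $\theta_t=\ell_t\phi$, where $\ell_t=(t+1)\Delta/\sqrt{2k}$, so that the drift is exactly $\Delta$. In round $t$, put $y=x_t/\ell_t$ and $e=y-\phi$. The feedback is $\ell_tg$, with $g$ defined as follows.

Call agent $i$ *cautious* if at least $k/2$ coordinates of $y_i$ have modulus at most $1/6$. In that case let $I_i$ consist of the first $k/2$ such coordinates, and set
$$g_{ij}=3\mu e_{ij}+\beta\xi_{ij}\quad(j\in I_i),\qquad g_{ij}=2\mu y_{ij}\quad(j\notin I_i).$$
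Here $\xi_i$ has independent coordinates $\xi_{ij}\sim N(0,\Sigma(y_{ij}))$ on $I_i$ and is zero elsewhere. Otherwise call the agent *bold*, and set $g_i=\beta y_i$. A bold agent has $\|y_i\|^2\ge k/72$.

By (8), a cautious agent has $\langle\xi_i,e_i\rangle\sim N(0,k/2)$, whatever $y$ and $\phi$ are. If both agents are cautious, draw $G\sim N(0,k/2)$. Then draw $\xi_1$ and $\xi_2$ from their conditional laws given $\langle\xi_1,e_1\rangle=G$ and $\langle\xi_2,e_2\rangle=-G$. This preserves both marginal laws.

**Step 3: Good rounds.** Call a round good if both agents satisfy
$$\langle y_i,\phi_i\rangle\le\|y_i\|\sqrt k/17,\tag{9}$$
and every cautious agent also satisfies $\|\xi_i\|\le2\sqrt k$ and $|\langle\xi_i,e_i\rangle|\le k/288$. The last two conditions fail with probability at most $Ce^{-ck}$, by Gaussian tail bounds.

To handle (9), note that given the entire past, the law of agent $i$'s feedback depends only on $y_i$ and $\phi_i$. Let $P$ be the joint law of $\phi_i$, the seed, and agent $i$'s feedback over $K$ rounds. Define $P_0$ in the same way, but with the mean $3\mu e_{ij}$ replaced by $3\mu y_{ij}$.

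Under $P_0$ the actions are independent of $\phi_i$. By Hoeffding's inequality, (9) then fails in a given round with probability at most $e^{-k/578}$.

The likelihood ratio of a Gaussian shift by $v$ has second moment $\exp(v^\top\Sigma^{-1}v)$, where $\Sigma$ is the covariance. By (8), each round contributes a conditional factor of at most $\exp(10k\mu^2/\beta^2)$. The Cauchy–Schwarz inequality now gives
$$P\big(\text{(9) fails for agent $i$ in a given round}\big)\le\exp\Big(-\frac k{1156}+\frac{5Kk\mu^2}{\beta^2}\Big).$$
For $K=\lfloor\beta^2/(12000\mu^2)\rfloor$, this is at most $e^{-k/2400}$. So if $k\ge C\log\kappa$, rounds $0,\dots,K-1$ are all good with probability at least $1/2$.

**Step 4: Good rounds are admissible.** Consider a cautious agent. On $I_i$ we have $|e_{ij}|\ge5/6$, so $3|e_{ij}|^2\ge|e_{ij}|^2+1$. Off $I_i$ we have $2\langle y_{ij},e_{ij}\rangle\ge|e_{ij}|^2-1$. Summing over coordinates gives
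$$\langle g_i,e_i\rangle\ge\mu\|e_i\|^2+\beta\langle\xi_i,e_i\rangle,\qquad\|e_i\|^2\ge k/3 .$$
For a bold agent, (9) gives $\langle y_i,\phi_i\rangle\le\|y_i\|^2/2$. Thus $k\le\|e_i\|^2\le100\|y_i\|^2$, and
$$\langle g_i,e_i\rangle\ge\beta\|y_i\|^2/2\ge\mu\|e_i\|^2+\beta k/288 .$$
If both agents are cautious, their noise terms cancel. If just one is cautious, the bold agent's surplus covers its noise term. In every case $\langle g,e\rangle\ge\mu\|e\|^2$.

For either type of agent we can write $g_i=s_ie_i+w_i$, with $s_i\in\{2\mu,\beta\}$ and $\|w_i\|\le3\beta\sqrt k$. Since $\|e_i\|^2\ge k/3$, we get $A\le3\sqrt3\,\beta$ and $\|g\|/\|e\|\le(1+3\sqrt3)\beta$. Lemma B.1 yields $J$ with $a\ge\mu$ and $\|J\|\le12\beta=L$. It satisfies $J(x_t-\theta_t)=\ell_tg$, as required.

If all $K$ rounds are good, the error in the last one is at least
$$\ell_{K-1}\sqrt{2k/3}=K\Delta/\sqrt3\gtrsim\kappa^2\Delta.\qquad∎$$

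## E. Proofs for Pooling and Epochs

### E.1. Proof of Theorem 4.1

**Upper bound.** Let $N=\lceil3m\log(8\kappa)\rceil$ and $R=3\kappa N\Delta$. The agents work in blocks of $N$ rounds. Each block starts from a point $z$ with $\|z-x^\circ\|\le R$, where $x^\circ$ is the equilibrium just before the block. Initially $z=0$.

Let $D_1$ be the ball of radius $2R$ about $z$. In round $j$ of the block, play the centroid $x_j$ of $D_j$. Let $v_j$ be the normalized feedback, or any unit vector if the feedback is zero, and set
$$D_{j+1}=\{w\in D_j:\langle v_j,x_j-w\rangle\ge0\}.$$
Strong monotonicity and the Lipschitz bound give
$$\|x_j-x_j^\star\|\le\kappa\langle v_j,x_j-x_j^\star\rangle.\tag{10}$$

A halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e<e^{-1/3}$ of its volume (Grünbaum, 1960). So $D_{N+1}$ contains no ball of radius $R/(4\kappa)$. Consequently, every $w$ with $\|w-z\|\le R$ satisfies $\min_j\langle v_j,x_j-w\rangle\le R/(4\kappa)$.

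By the minimax theorem, the agents can find a probability vector $\pi$ with $\sum_j\pi_j\langle v_j,x_j-w\rangle\le R/(4\kappa)$ for all such $w$. Take $w=x^\circ$, and use (10) with $\|x_j^\star-x^\circ\|\le N\Delta$. This gives
$$\sum_j\pi_j\|x_j-x_j^\star\|\le R/4+\kappa N\Delta .$$
Thus $\sum_j\pi_jx_j$ is within $R/4+(\kappa+1)N\Delta\le R$ of the block's last equilibrium, and it starts the next block. Every played point has error at most $3R+N\Delta\le10\kappa N\Delta$.

**Lower bound.** We may assume $\kappa\ge15$. Use one coordinate $x_1$ of one agent and $d\ge3\log\kappa$ coordinates $x_2$ of another. Draw $\phi$ uniformly from the unit sphere of $\mathbb R^d$.

In round $t<K:=\lfloor\kappa/15\rfloor$, let $\varrho=(t+1)\Delta/2$. Let $s\in\{\pm1\}$ be the sign of $x_1$, with $s=1$ at zero. Prescribe
$$\theta=(-s\Delta/4,\ \varrho\phi),\qquad g=2\mu x+\big(4s\mu\|\theta\|^2/\Delta,\ 0\big).$$
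The drift is at most $\Delta$. The feedback does not depend on $\phi$, so the ideal actions are independent of $\phi$.

Let $e=x-\theta$. Since $se_1\ge\Delta/4$ and $2\langle x,e\rangle\ge\|e\|^2-\|\theta\|^2$, we have $\langle g,e\rangle\ge\mu\|e\|^2$.

Call the round good if $\|e_2\|\ge\varrho/2$. In a bad round, $\phi$ makes an angle of less than $\pi/6$ with $x_2$. For a unit vector $v$, the cap $\{\langle\phi,v\rangle\ge u\}$ has measure at most $e^{-du^2/2}$ (Ball, 1997). So some round is bad with probability at most $Ke^{-3d/8}\le1/15$.

In a good round, $\|e\|\ge\|\theta\|/2$ and $\|\theta\|\le\frac98\varrho$. Also $g_1^\perp=0$ and $\|g_2^\perp\|\le2\mu\varrho$. Lemma B.1 gives
$$\|J\|\le\frac{8\mu\varrho}\Delta+6\mu+\frac{8\mu\|\theta\|}\Delta\le15\mu(t+1)\le L.$$
If all rounds are good, the last error is at least $K\Delta/4\gtrsim\kappa\Delta$. ∎

### E.2. Proof of Proposition 4.2

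In each epoch the agents play $z$ and observe $g$. They then play $y=z-\gamma g$, observe $g'$, and set $z^+=z-\gamma g'$. This rule is uncoupled. With $x^\star$ the equilibrium of the epoch,
$$\|z^+-x^\star\|^2=\|z-x^\star\|^2-2\gamma\langle g',y-x^\star\rangle-\|y-z\|^2+\gamma^2\|g'-g\|^2 .$$
Let $\gamma\le1/(4L)$. We have $\mathbb E\|g'-g\|^2\le3L^2\,\mathbb E\|y-z\|^2+6\sigma^2$, and
$$2\,\mathbb E\langle g',y-x^\star\rangle\ge2\mu\,\mathbb E\|y-x^\star\|^2\ge\mu\,\mathbb E\|z-x^\star\|^2-2\mu\,\mathbb E\|y-z\|^2.$$
The total coefficient of $\mathbb E\|y-z\|^2$ is negative, so
$$\mathbb E\|z^+-x^\star\|^2\le(1-\gamma\mu)\,\mathbb E\|z-x^\star\|^2+6\gamma^2\sigma^2 .$$

Put $R_1=4\Delta/(\gamma\mu)$, $R_2=\sqrt{6\gamma\sigma^2/\mu}$ and $R=R_1+R_2$. If $z$ has root-mean-square error at most $R$, then $z^+$ has error at most
$$\sqrt{(1-\gamma\mu)R^2+\gamma\mu R_2^2}\le\sqrt{1-\gamma\mu}\,R_1+R_2\le R-2\Delta .$$
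The next jump adds at most $2\Delta$. Starting from $z=0$, the bound $R$ therefore holds in every epoch. The error of $y$ is at most $\frac54R+\gamma\sigma\le2R$. Choosing $\gamma=\min\{1/(4L),(\Delta^2/(\mu\sigma^2))^{1/3}\}$ proves the claim. ∎

### E.3. Proof of Proposition 4.3

The lower bound was noted in Section 2.2. For the upper bound, suppose the agents begin an epoch at the previous equilibrium, which is within $\tau\Delta$ of the new equilibrium $\theta$.

They run gradient play with $\gamma=\mu/L^2$ for $2m$ rounds, which never increases the distance to $\theta$. Each agent then knows its own coordinates of
$$x^k=\theta+M^k(x^0-\theta),\qquad k=0,\dots,2m,\qquad M=I-\gamma J.$$
Let $\chi(s)=\sum_{k=0}^m\chi_ks^k$ be the characteristic polynomial of $M$, scaled so that $\chi(1)=1$. This scaling is possible because $J$ is invertible. By the Cayley–Hamilton theorem, $\sum_k\chi_kx^{k+l}=\theta$ for $0\le l\le m$.

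For each of its coordinates $j$, an agent solves the following linear system in $(q_0,\dots,q_m,v)$:
$$\sum_{l=0}^mq_l=1,\qquad\sum_{l=0}^mq_l\,x_j^{k+l}=v\quad(k=0,\dots,m).$$
One solution is $(\chi,\theta_j)$, and every solution satisfies
$$v=\sum_k\chi_k\sum_lq_l\,x_j^{k+l}=\sum_lq_l\,\theta_j=\theta_j .$$
So each agent recovers its own block of $\theta$ from its own feedback. The agents play $\theta$ for the rest of the epoch and in the first round of the next one. By induction, the error never exceeds $\tau\Delta$. ∎
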